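# LaserTank on stretchable boards is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is undecidable whether a LaserTank puzzle can be made solvable by inserting empty rows, even if the tank stays in one column and the other pieces are mirrors, one solid block and the goal. Under the same restrictions, solvability is PSPACE-complete for a fixed number of mirrors when coordinates are written in binary. We also treat finitely many pieces on an infinite board, with a freely moving tank, anti-tanks and conveyors. There, solvability is undecidable even if only two pieces besides the tank can move. It is decidable with one moving piece, and it is in PSPACE if either anti-tanks or conveyors are absent.

## 1 Introduction

*LaserTank* is a puzzle game from 1995 in which the player rearranges mirrors and blocks by shooting at them. Alexandersson and Restadh [2] reduced 3-SAT to the game, using only mirrors, solid blocks and a tank confined to one column. A mirror can never be pushed back, so this fragment has short solutions and is NP-complete. For comparison, *Sokoban* [5] and *Rush Hour* [7] are PSPACE-complete, while the laser puzzle *Deflektor* is solvable in logarithmic space [15].

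The reduction in [2] spends new pieces on every variable and clause. A laser acts at any distance, however, so one may ask whether the empty space between the pieces can serve as memory. We prove that it can, and that this memory suffices for arbitrary computations.

Call a puzzle *basic* if the board is finite, the tank faces east and stays in the westmost column, and the other pieces are mirrors, one solid block and the goal.

**Theorem 1.** *It is RE-complete, and hence undecidable, whether a basic puzzle can be made solvable by inserting empty rows.*

In particular, no computable function of the puzzle bounds the number of rows that may be needed.

**Theorem 2.** *There is a constant k such that solvability of basic puzzles with k mirrors is PSPACE-complete when the board size and the coordinates are written in binary.*

The encoding matters here, since a basic puzzle with k mirrors and n squares has at most $n^{k+1}$ positions.

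We next put the empty space around the puzzle. An *open puzzle* has finitely many pieces and conveyors on the infinite plane or on an infinite horizontal strip, and its tank moves and fires in all four directions. It may contain the pieces of [2] and two more elements of the original game, *anti-tanks* and *conveyors*, under the turn-based rules stated in Section 3.

**Theorem 3.** *Solvability of open puzzles is RE-complete. This holds on the plane and on a strip of 16 rows, for a fixed puzzle whose only input is the position of one mirror, and in which only two pieces besides the tank can ever move.*

Both additional elements are needed, and the number two is optimal.

**Theorem 4.** *(a) For open puzzles without anti-tanks, and for open puzzles without conveyors, solvability is in PSPACE, even with binary coordinates.*

*(b) It is decidable whether an open puzzle has a solution in which at most one piece besides the tank moves.*

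Undecidability proofs for video games usually rely on an unlimited supply of objects, as for *Braid* [9] and *Super Mario* [12], or on an infinite initial pattern, as for *Boulder Dash* [8]. Those for ray tracing use curved mirrors or lenses [1, 13]. The closest result we know is the recent construction of a counter machine in infinite chess with finitely many pieces [3].

The main difficulty in Theorems 1 and 2 is that nothing in a basic puzzle is forced. The player may fire from any available row, in any order and any number of times, and no mirror ever returns to an earlier square. We use two classical ideas: a counter is stored as the difference of two increasing numbers, and the control is driven by a two-phase clock. Theorem 4 uses monotonicity in the manner of well-structured transition systems [6]. The search for an invariant in its second part is borrowed from Leroux [10].

### 1.1 Short background on counter machines

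A *counter machine* is a finite deterministic program acting on finitely many non-negative integers. An instruction either increments a counter, or tests a counter for zero and decrements it if it is positive, or halts. The instruction following a test depends on its outcome. We use three standard facts.

- **(F1)** It is RE-complete whether a given counter machine halts when started with all counters zero [11].
- **(F2)** For every language L in PSPACE there are a counter machine and a polynomial p with the following property. From a word w one can compute, in polynomial time, binary initial values on which the machine halts within $2^{p(|w|)}$ steps if $w\in L$, and never halts otherwise.
- **(F3)** There is a fixed list of positive fractions for which it is RE-complete whether the following process stops on a given positive integer N [4]. Multiply N by the first fraction that gives an integer, and repeat. Stop if there is no such fraction.

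Fact (F2) is the usual simulation of a Turing machine with the two halves of the tape stored as numbers [11]. One step on a tape of length s costs $2^{O(s)}$ instructions.

## 2 LaserTank

We use the rules of [2]. Each square holds at most one *piece*: the tank, the goal, a solid block, a movable block or a mirror. In each turn the player moves the tank to an adjacent empty square or fires a beam. The player wins by hitting the goal.

A mirror has two adjacent reflecting sides, after which we name it NE, NW, SE or SW. A beam entering through one of these sides leaves through the other. In all other cases a beam stops at the piece it hits. If that piece is a mirror or a movable block, it is pushed one square in the direction of the beam, provided that this square is empty. Thus an NE-mirror can move only north and east, and similarly for the other types. As noted in [2], beams can be traced backwards, so a beam meets each side of a piece at most once.

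All puzzles in this section are basic. They are assembled from racks and wires.

**Racks.** A *rack* is a list of NE- and NW-mirrors, called *sliders*, in distinct columns ordered from west to east. We use the same letter for a slider and for its height. The column above a slider is its *head*, and the column below it is its *foot*.

A beam sent up the foot lifts the slider by one. A beam sent down the head of an NE-slider turns east. If it then meets an NW-slider, it leaves through the head of that slider.

Above the sliders lies a common *ceiling* row, in which two adjacent mirrors shift each head sideways by one column. The shift is westwards for NE-sliders and eastwards for NW-sliders. Consecutive sliders are four columns apart unless stated otherwise. The rows from the lowest initial slider up to, but excluding, the ceiling form the *band* of the rack. They contain no other pieces.

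**Wires.** We stack the racks vertically on the east side of the board. Each head gets a private row just above its rack, and each foot gets one just below. A mirror in that row turns the head or foot westwards. The goal also gets a private row. At the bottom of the board are further rows, called *sources*, and the solid block keeps the tank in this part of its column.

A *wire* joins two of these rows. It consists of two mirrors in a private column between the tank and the racks. Wires cross only on empty squares, and a beam following a wire meets only reflecting sides. A slider is *free* if its foot is wired to a source.

**Example 1.** Take an NE-slider P and, east of it, an NW-slider Q of the same height. Wire the head of Q to the foot of P. A beam sent into the head of P passes through Q and lifts P. Later beams pass above Q and leave the board. So P rises by exactly one, however often the player fires.

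We use the four racks in Figure 1.

| Gadget | Sliders, from west to east | NE-sliders | Free sliders |
|---|---|---|---|
| fork | $F, F_1, F_2$ | $F$ | all |
| merge | $S_1, S_2, H$ | $S_1,S_2$ | $S_1,H$ |
| relay | $P,R,Q,C$ | $P$ | $C$ |
| counter | $X,X^+,X^\circ,Z,Z^+,K,Z^\circ$ | $X,Z$ | $X^\circ,Z^\circ$ |

*Figure 1. The racks. All remaining sliders are NW-mirrors.*

**The fork gadget** has the head of F as its input and the heads of $F_1,F_2$ as its outputs. The columns of F and $F_1$ are adjacent. The player selects output i by lifting F and $F_i$ to the row just above the currently highest slider.

**The merge gadget** consists of the merge rack and a private fork. The head of $F_1$ is wired to the head of $S_2$, and the head of $F_2$ to the foot of $S_2$. The two inputs are the heads of $S_1$ and F. The output is the head of H.

To use the first input, the player lifts $S_1$ and H to the row just above the highest slider. To use the second, the player lifts only H to that row, fires through $F_2$ until $S_2=H$, and then selects $F_1$.

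A beam from $S_1$ can push $S_2$ out of its column. The private fork makes this harmless.

**Lemma 1.** *Suppose that beams enter a merge gadget only through its inputs and the feet of its free sliders. Then a beam can continue to another gadget only through the output, and only if it came from an input. No slider leaves its band, and no mirror of a wire or ceiling is pushed.*

*Proof.* This is clear while $S_2$ is in its column, so suppose that it has been pushed east. It never returns. Nothing can push $S_1$ or H sideways. The only vertical beams that $S_2$ can now meet travel north in the column of H, and the band contains no westward beams. Hence $S_2$ never reflects a beam again, and the ceiling keeps it in the band.

The vacated column now joins the heads of $F_1$ and $F_2$. A beam leaving the fork through $F_2$ returns through $F_1$ and turns west. In this case $F_1\ne F$, so the beam leaves the board. A beam leaving through $F_1$ returns through $F_2$ and turns west. It either leaves the board or hits the back of $F_1$. In this case $F_1=F$, so the adjacent slider F blocks the push. ∎

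Using trees of forks and merges, we can *connect* outputs to inputs according to any prescribed relation. A beam from an output can reach only the inputs connected to it. The player can steer it to any of them by preparing the gadgets on its route in order. This raises the highest slider of each rack by at most two.

**The relay gadget** has the head of Q wired to the foot of P, as in Example 1. Its *input* is the head of P. Its *on-output* and *off-output* are the heads of R and C. Its *set port* and *reset port* are the feet of Q and R. Initially $Q<P\le R$. The relay is *on* if $P=R$, it is *off* if P differs from both R and Q, and it is *pending* otherwise.

**Lemma 2.** *A beam can leave through the on-output only if the relay is on, and through the off-output only if it is off. A relay that is on stays on until a beam reaches its reset port. A relay that is off stays off until a beam reaches its set port.*

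*Proof.* The first claim follows from the order of R, Q and C. The slider P can move only when $P=Q\ne R$, so $P\le R$ always holds. If the relay is on, P is stuck until R moves. If it is off, then $P<R$, and P is stuck until Q moves. ∎

To operate a relay, start from the off position $(Q,P,R,C)=(y-1,y,y+1,y)$. One beam to the set port makes it pending, and the next beam to the input turns it on. One beam to the reset port, followed by lifting C, restores the off position one row higher.

**The counter gadget** stores the *value* $X^+-Z^+-2$. The heads of $X^+$ and $Z^+$ are connected to their own feet. The remaining connections are given below.

Call a play *clean* as long as no beam from a slider X has hit the back of the corresponding Z. In a clean play, by Lemma 1 and the order of the sliders, beams travel between gadgets only along the connections and in the intended direction.

### 2.1 The reduction

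We translate a counter machine $\mathcal M$ into a flowchart. Apart from *halt*, each node refers to one counter gadget and has one of two forms:

- push(U), where U is X, Z or K;
- look(U,V), where U is X or Z, and V is an NW-slider east of U.

Define two routines:

- step X: push(X), then look$(X,X^+)$, then look$(X,X^\circ)$.
- step Z: push(Z), then look$(Z,Z^+)$, then a branch to either look$(Z,K)$ or look$(Z,Z^\circ)$.

An increment is translated to step X. A test is translated to

> step X, push(K), look(X,K), step X, step X, step Z, step Z, step Z.

In the last of these routines, the branch look$(Z,K)$ leads to the instruction for the outcome "zero". The other branch leads to one more step Z, and then to the instruction for the outcome "positive". In all other copies of step Z the two branches rejoin.

Finally, we take an even and an odd copy of every node, and let every edge switch parity. The start node is even.

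Each node gets a relay, whose on-output is connected to the set ports of its successors. In addition:

- for push(U), the on-output is connected to the foot of U, and the reset port is wired to a source;
- for look(U,V), the on-output is connected to the head of U, and the head of V is connected to the reset port;
- for halt, the on-output is connected to the goal.

The even relays form a *chain*, in which the off-output of each is wired to the input of the next. The odd relays form a second chain. One more relay, the *clock*, has its input wired to a source. Its on-output leads through the even chain to its own reset port. Its off-output leads through the odd chain to its own set port.

A *board for $\mathcal M$* is any board with this wiring whose initial heights satisfy the following conditions.

- The clock and the start relay have $Q<P=R$, and all other relays have $Q<P<R$.
- Every counter has $Z=Z^+$ and $X=X^+\ge Z+2$.

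The other heights and the ceilings are arbitrary.

The clock runs cyclically through the states on, off and pending. Indeed, its reset port can be reached only while it is on, so $R\le P+1$, and its set port can be reached only while it is off. Call the successive periods in which it is on or off *phases* $0,1,2,\dots$. A node is *active* in a phase if a beam leaves through its on-output during that phase.

**Lemma 3.** *In a clean play, only the start node can be active in phase 0. Every node active in phase $i+1$ is a successor of a node active in phase i. If a phase ends, then the reset port of each of its active nodes was reached during that phase.*

*Proof.* During a phase, beams enter only the chain of the same parity. The phase ends with a beam that traverses this whole chain, so all relays of the chain are then off. Lemma 2 gives the last claim.

The relays with the parity of $i+1$ are therefore off when phase i begins. For $i=0$ this holds by the initial conditions. Their set ports are fed only by their predecessors, which have the parity of i. Lemma 2 gives the second claim. The first follows in the same way from the initial conditions. ∎

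**Lemma 4.** *If a board for $\mathcal M$ is solvable, then $\mathcal M$ halts when started with the values stored on that board.*

*Proof.* Consider a play for as long as it is clean. By Lemma 3 and induction, each phase has at most one active node, unless both branches of a step Z are active. In the latter case Z and K cannot move during the phase. One reset port then requires $Z=K$ and the other requires $Z\ne K$, so the phase never ends.

Hence the active nodes of the completed phases form a path in the flowchart from the start node. A phase of push(U) lifts U by an arbitrary amount. A phase of look(U,V) leaves X, Z and K fixed, and it can end only after a beam has passed from U to V.

We prove by induction along this path that the instructions are executed correctly, and that each counter satisfies

$$Z\le Z^+<X \tag{1}$$

outside its routines step Z. Inequality (1) holds initially and is preserved when X rises. No beam enters the head of X during step Z. So (1) implies that beams from X never meet Z or $Z^+$. In particular, the play stays clean and $Z^+$ moves only during step Z.

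Suppose that step X starts with $X^+=x$ and is completed. The slider $X^+$ can be lifted only by a beam that it has itself reflected. The first look therefore shows that X was lifted to exactly x. Now $X^+$ can rise once and no more, and the second look shows that it has done so. The routine thus ends with $(X,X^+)=(x,x+1)$. The node look(X,K) follows a step X, so $X^+$ cannot move there.

In the same way, step Z starting with $Z^+=z$ ends with $(Z,Z^+)=(z,z+1)$, since both branches require a beam to pass the column of $Z^+$. The completed branch is look(Z,K) exactly when $K=z$.

So an increment adds one to the value. Now let a test start with $X^+=x$ and $Z^+=z$, where $x-z-2\ge0$. The test puts K at height x and brings X to $x+2$. Its three routines step Z bring Z to $z+2$ and $Z^+$ to $z+3\le x+1$, so (1) holds after each of them. The value is unchanged, and the last branch is look(Z,K) exactly when $z+2=x$, that is, when the value is zero. Otherwise the extra step Z lowers the value by one and ends with $Z^+=z+4\le x+1<X$.

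The path therefore follows the computation of $\mathcal M$. The goal can be hit only when a halt node is active. ∎

The *standard board* with values $n_1,n_2,\dots$ has the following heights, measured in each rack from the bottom of its band. All sliders of forks and merges are at height 0. Relays have $(Q,P,R,C)=(0,1,1,1)$ if they are on, and $(0,1,2,1)$ if they are off. Counter i has $Z=Z^+=K=Z^\circ=0$ and $X=X^+=X^\circ=n_i+2$.

**Lemma 5.** *There is a constant c, depending only on $\mathcal M$, with the following property. If $\mathcal M$ halts within T steps from values that are at most n, then the corresponding standard board is solvable whenever all its ceilings have height at least $c(T+n+1)$.*

*Proof.* The player follows the computation, using one phase per node. In each phase the player turns the current relay on if it is pending, and sends one beam to the set port of the correct successor. The player then carries out the node as follows.

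At a push node, lift X to $X^+$, or Z to $Z^+$, or K to X, as appropriate. Then reset the relay from its source.

At the first look of a routine, and at look(X,K), send a beam through the counter to the reset port.

At the last look of a routine, first send a beam through $X^+$ or $Z^+$ to its own foot. Lift $X^\circ$ to X, or $Z^\circ$ to Z, and send a beam to the reset port. After step X, lift $X^\circ$ once more, so that it does not obstruct look(X,K).

None of these sliders ever has to move down. To finish the phase, lift the slider C of the current relay to P and fire through the chain. Then complete the switching of the clock as described after Lemma 2. At a halt node, steer the beam to the goal instead.

There are $O(T+1)$ phases, and each raises the highest slider of any rack by a bounded amount. ∎

*Proof (of Theorem 1).* The problem is in RE, since one can try all insertions. Given a counter machine, let $\mathcal M$ first empty all counters and then run that machine. Build a standard board for $\mathcal M$ with all values zero.

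Inserting empty rows preserves the wiring and all equalities between heights, and it can only enlarge distances. So every resulting board is a board for $\mathcal M$, possibly with other initial values. By Lemma 4, it is solvable only if the given machine halts from zero. If that machine does halt, then inserting enough rows under each ceiling gives a solvable board by Lemma 5. Now apply (F1). ∎

*Proof (of Theorem 2).* Apply (F2) to a fixed PSPACE-complete language. Map a word to the standard board for the resulting machine and initial values, with the ceilings given by Lemma 5. The machine is fixed, so the number of mirrors and the width of the board are constant. All coordinates have polynomially many bits. Lemmas 4 and 5 show that the reduction is correct.

For the upper bound, a position takes polynomial space and a shot can be traced in polynomial time. We can guess a solution turn by turn and apply Savitch's theorem, NPSPACE = PSPACE [14]. ∎

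## 3 LaserTank on an infinite board

The board is now $\mathbb Z\times J$, where J is $\mathbb Z$ or a finite interval. The tank may move and fire in all four directions. A beam that meets no piece is lost, and a beam that hits the tank destroys it.

An *anti-tank* is a piece facing a fixed direction. It *sees* the squares in front of it, up to and including the first occupied one. A beam hitting its front turns it into a solid block. From the other three sides it is pushed like a movable block.

A *conveyor* is an arrow on the floor. It does not affect beams, sight, or pieces other than the tank.

A *step* of the game is defined as follows.

- If the tank is on a conveyor pointing to an empty square, it is carried there. If an anti-tank saw it just before this move, that anti-tank then fires one beam. Should several have seen it, a fixed order of the four directions selects one.
- Otherwise the tank is *at rest*. If an anti-tank sees it, the game is lost. If not, the player moves or fires.

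So a tank carried across a line of sight survives and draws exactly one shot.

### 3.1 The reduction

A *rule* is a tuple $(a,\alpha,b,\beta)$ of positive integers with $\alpha>\beta$. It *takes* N to N′ if

$$N'=a+\alpha t=N+b+\beta t\quad\text{for some integer } t\ge1. \tag{2}$$

**Lemma 6.** *There is a finite list of rules, one of them called final, for which it is RE-complete whether a given $N\ge1$ admits a sequence of rule applications ending with the final rule.*

*Proof.* Take the fractions of (F3). Let m be the product of their denominators, and let p be a prime dividing no numerator or denominator. Append the fraction $p/1$. Then multiply every fraction by an integer $z>m$ coprime to $mp$. All fractions now exceed 1.

The first applicable fraction ρ depends only on the residue $r\in\{1,\dots,m\}$ of N modulo m. For each r, include the rule

$$(\rho r,\ \rho m,\ (\rho-1)r,\ (\rho-1)m).$$

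It applies exactly to the numbers $N=r+mt$ with $t\ge1$, and takes N to ρN. The final rule is $(2p,2p,p,p)$. It applies exactly to the multiples of p greater than p.

Given an input to (F3), remove all factors p and multiply by z. These factors do not affect which of the original fractions apply. All subsequent values are multiples of z, so they exceed m. They follow the original process up to powers of z, and a factor p appears if and only if that process stops. ∎

We build a puzzle for this list; see Figure 2. Its *core* is a rectangle $[-w,1]\times[-2,11]$, with w large enough. The core consists of solid blocks except for the squares described below. The board must contain the 16 rows $-3,\dots,12$.

```
11  # # # # # # # # # # # # # # # # # # # # # # # . . .
10  # # # # # . . . . . . . . . . . . . . . # # # . . .
 9  # # # # # . # # # # # # # # # # # # # . # # # . . .
 8  # # # # # v # > . v # # # # # # # # # ^ # # # . . .
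 7  # E . . . v . ^ . v . . . . . . . . . ^ . . > . . M
 6  # # # # # > . ^ # > . . . . . # # # # ^ # # # . . .
 5  # # # # # # ^ # # # # # # # . . . m # . # # # . . .
 4  # # # # # # ^ # # # # # # # . # # . . . # # # . . .
 3  # # # # # # ^ # # # # # # # . # * . # . # # # . . .
 2  # # # # # # ^ # # # # # # # . # # S # . # # # . . .
 1  # # # # # v . < # v . < # v . # # # # ^ # G # . . .
 0  # E . . . v . ^ . v . ^ . v . . . . . ^ . A > . . .
-1  # # # # # v # ^ . < # ^ . < # # # # # ^ T . # . . .
-2  # # # # # v # # # # # # # # # # # # # # # . # . . .
```

*Figure 2. The puzzle for the single rule (1,2,1,1) and N = 2. Solid blocks are #, conveyors are arrows, T is the tank and ∗ is the goal. The mirrors are M and m. The anti-tanks are the guns E, the guard G, the sentry S, and A, which stands at (0,0).*

**The guns.** Anti-tanks facing east stand at $(-w+1,0)$ and $(-w+1,7)$. In front of them, rows 0 and 7 contain no solid blocks. The squares $(1,0)$ and $(1,7)$ carry conveyors pointing east. An anti-tank A facing north starts at $(0,0)$, and an NE-mirror M starts at $(2N,7)$.

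Whenever a corridor crosses row 0 or row 7, it does so vertically. The three squares centred on that row then carry conveyors, each pointing to the next square of the corridor.

**The entrance.** An anti-tank facing south, the *guard*, stands at $(0,1)$. A corridor runs from $(0,-2)$ north to $(0,-1)$, west to $(-2,-1)$, north to $(-2,10)$, and then west along row 10. The tank starts at $(-1,-1)$.

**The lanes.** Each rule $(a,\alpha,b,\beta)$ has a corridor, its *lane*, built around a column j. Different lanes use disjoint, non-adjacent ranges of columns.

The lane leaves row 10 southwards in column $j-4b+3$. It zigzags east, turning in rows 6 and 8, and crosses row 7 in every second column up to $j+4\beta-1$. It continues along row 6 to column $j+4\alpha$, and then south to row 1. From there it zigzags west, turning in rows $-1$ and 1, and crosses row 0 in every second column from $j+4\alpha-1$ to $j-4a+3$. A last conveyor in row $-2$ ejects the tank southwards.

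Conveyors on $(j,2),\dots,(j,5)$ lead from $(j,1)$ back north to $(j,6)$. The part of the lane east of column j can therefore be traversed any number $t\ge1$ of times.

**The goal chamber.** The lane of the final rule is the eastmost one and has $j+4\alpha=-7$. The squares $(-6,5)$, $(-5,5)$, $(-3,4)$, $(-4,4)$ and $(-4,3)$ are empty. There is an SW-mirror at $(-4,5)$, and the goal is at $(-5,3)$. An anti-tank facing north, the *sentry*, stands at $(-4,2)$.

The goal can be hit only from $(-4,3)$, which the sentry sees. The sentry can be destroyed from the final lane, through the mirror, and from nowhere else.

Every pushable side of the guns, the guard, the sentry and the SW-mirror is covered by a solid block. So only A and M can move. The tank cannot shoot directly at the front of an anti-tank, and M reflects beams only north and east. Hence the guns, the guard and A are never destroyed. Note that A never moves south, and M never moves south or west.

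Conveyors repel the tank at every opening of the core except $(0,-2)$. Being repelled draws no shot, since a gun that sees $(1,0)$ or $(1,7)$ would already have seen the tank one square further east. The guard sees the entrance unless A is at $(0,0)$.

Say that a *round* starts when the tank steps on $(-2,-1)$. Every round therefore starts with A at $(0,0)$.

**Lemma 7.** *Suppose that a round starts with M at $(2N,7)$, and that the tank leaves through the lane of $(a,\alpha,b,\beta)$ after t traversals. Another round can be started if and only if $a+\alpha t=N+b+\beta t$. If N′ is this common value, the next round starts with M at $(2N',7)$ or above row 7, and the player can ensure the former. A round that starts with M above row 7 is the last one.*

*Proof.* Inside the core, a step off a corridor into row 0 or 7 is fatal. A step backwards onto a conveyor is undone without drawing a shot. The tank's own beams cannot reach A or M.

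Including the entrance corridor, the tank crosses row 0 exactly $2a+2\alpha t$ times and row 7 exactly $2b+2\beta t$ times. Each crossing pushes A or M one square east. So the tank is ejected, at a square with negative x-coordinate, while A is in column $\xi=2(a+\alpha t)$ and M is in column $2(N+b+\beta t)$.

Suppose that these columns agree. The tank drives around the west side of the core and along row 12 to column $\xi+1$, shielded from A by M. It drives south to $(\xi+1,0)$, shielded from the guns by M and A. It shoots A back to $(0,0)$ and returns along row $-3$ to the entrance.

Now suppose that the columns differ. Consider the barrier

$$\{(0,y):y\le0\}\ \cup\ \{(x,0):0\le x\le\xi\}\ \cup\ \{(\xi,y):y\ge0\}.$$

The tank is on its north-west side, from where it can neither move A nor enter the core. Outside the core, the empty squares of the barrier are seen by the guard, the lower gun or A. The only possible exception consists of the squares above M, if M is in column ξ. So M has to be moved.

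The upper gun sees row 7 up to M, so the first push of M must be northwards. The tank is then in the region $2\le x<\xi$, $1\le y\le6$. After this push the upper gun sees all of row 7 in front of it, and the tank is trapped in that region. Hence no further round starts.

If another round does start, then A has stayed in row 0. So nothing has shielded row 7 west of M, and M has either stayed in place or left that row northwards.

Finally, suppose that a round starts with M above row 7. After being ejected, the tank is confined by the guard and the upper gun to squares with $x<0$ or $y>7$. From there it cannot move A. ∎

*Proof (of Theorem 3).* Solvability is in RE, since solutions can be enumerated. To win, the player must destroy the sentry in a round that uses the final lane, and then start another round in order to enter the goal chamber. This is also sufficient. By Lemma 7, it is possible exactly when N admits a sequence of rule applications ending with the final rule. Lemma 6 completes the proof. ∎

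### 3.2 The decidable cases

Choose s such that all initial pieces and conveyors lie in $[-s+2,s-2]^2$, and such that $J\subseteq[-s,s]$ if J is finite. Put $\Omega=[-s,s]^2$.

A position is *regular* if every mirror in a column $x\ge s$ is of type NE or SE, and the analogous condition holds on the other three sides of Ω. The initial position is regular. Steps preserve regularity, because NW- and SW-mirrors cannot move east, and similarly in the other directions. We consider only regular positions.

A *stretching* is a map $\Phi(x,y)=(\varphi(x),\psi(y))$, where $\varphi,\psi:\mathbb Z\to\mathbb Z$ are strictly increasing and fix every point of $[-s,s]$. It acts on positions by moving all pieces, including the tank. In other words, it inserts empty rows and columns outside Ω.

The *compression* of a position is obtained by deleting all empty rows and columns that lie between Ω and some piece. A position is determined by its compression and its *gaps*, that is, the numbers of lines deleted at each place. One position is a stretching of another exactly when the compressions agree and each of its gaps is at least as large.

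**Lemma 8.** *Let Φ be a stretching. Suppose that a step in which no anti-tank fires leads from a position c to a position c′ that is not lost. Then a sequence of steps, moving the same pieces, leads from Φc to Φc′. A winning shot in c is also winning in Φc.*

*Proof.* Stretching preserves the order of the pieces in each row and column. So beams hit the same pieces from the same sides, and the same anti-tanks see the tank. Conveyors act only inside Ω, and shots without effect can be omitted.

It remains to treat a piece that moves from u to v, say eastwards, where Φu and Φv are not adjacent. Then u lies in a column $x\ge s$ or $x<-s$. The columns between Φu and Φv are empty and have no conveyors.

If the piece is the tank, it drives through these columns. An anti-tank seeing it on the way would lie in the same row, and would already have seen it at Φu.

Otherwise, call the piece B. We first show that the beam pushing B was not earlier reflected by B. If it was, then B is a mirror that can move east, so it is of type NE or SE. By regularity it lies in a column $x\ge s$. Neither B nor any other mirror in these columns sends a beam west. The beam therefore cannot come back to hit B from the west.

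Consequently, the tank can repeat its shot until B reaches Φv. The earlier part of the beam is unaffected, since it has no vertical segment in an empty column and no segment between Φu and Φv. The tank stays at rest, since B is not next to a conveyor.

The tank also stays unseen. A line of sight to it that is blocked by B both at Φu and at Φv is blocked by B at every square in between. If B is itself an anti-tank, it is alone in each intermediate column, and it keeps the same neighbours in its row. ∎

The use of regularity is essential. The mirror P of Example 1 is pushed by a beam that it reflects, and that push cannot be repeated. This is why empty space inside a puzzle is more powerful than empty space around it.

*Proof (of Theorem 4).* (a) In these puzzles no anti-tank fires during a solution. By Lemma 8, every stretching of a solvable position is solvable. Call a position *good* if some stretching of it is solvable.

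Two positions with the same compression have a common stretching, so goodness depends only on the compression. By Lemma 8, a position with a step to a good position is good. The initial position is fixed by all stretchings, so it is good only if it is solvable.

Form a graph on the compressed positions, with an edge from the compression of c to that of c′ for every step from c to c′. By the previous paragraph, the puzzle is solvable if and only if this graph has a path from the initial position to a position with a winning shot.

Compressed positions have descriptions of polynomial size. Every edge arises from a position whose gaps are all 0 or 1, since a step moves a piece by only one square. So the path can be guessed in polynomial space, and Savitch's theorem applies.

(b) Try each piece B in turn, and forbid all steps that move a piece other than B and the tank. We consider only positions in which the other pieces are on their initial squares. We claim that every stretching of a solvable position is again solvable.

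By induction on the length of a solution and Lemma 8, it suffices to consider a step from c to c′ in which an anti-tank fires. The tank is then in Ω, and in Φc the same anti-tank hits the same piece. The result is Φc′, unless the beam pushes B between two squares that Φ separates.

Such a push is directed away from Ω, since there is no piece further out from which the beam could come. Say that it moves B from column $x\ge s$ to column $x+1$. In Φc it moves B to column $\varphi(x)+1\ge x+1$. All other pieces are in Ω, so the result is a stretching of c′. This proves the claim.

There are finitely many compressions. For each of them, the gap vectors of the solvable positions form an upward closed subset of some $\mathbb N^d$. By Dickson's lemma, such a set has finitely many minimal elements. The set of solvable positions is therefore definable in Presburger arithmetic. A Presburger formula for the step relation can be written down effectively, since the number of pieces is fixed and a beam has a bounded number of segments.

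Now run two searches in parallel. The first looks for a solution. The second looks for a Presburger formula that holds initially, is preserved by steps, and excludes every position with a winning shot. Each candidate can be checked, since Presburger arithmetic is decidable. Such a formula proves that there is no solution. Conversely, if there is no solution, the set of unsolvable positions provides such a formula. So exactly one of the two searches succeeds. ∎

We have not tried to minimise the constant k in Theorem 2, and it would be interesting to know how few mirrors suffice. The original game has further elements, such as ice and tunnels, which Theorem 4 does not cover.
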